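\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\pqe}{\mathsf{PQE}}
\newcommand{\lin}{\mathsf{Lin}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{Deterministic Decomposable Circuits\\ for Combined $\HH$-Queries,\\ and a Lower Bound for Unsafe Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The probability of a query on a tuple-independent database can be computed by compiling its lineage to a deterministic decomposable circuit (d-D). Monet and Olteanu showed that this takes polynomial time for the safe $\HH$-queries up to a size parameter, and Monet removed the bound on the parameter. We give an exact characterization on a larger class: the Boolean combinations, monotone or not, of $\HH$-queries over disjoint signatures. Such a query has d-Ds of polynomial size if and only if it is safe, and the circuits can then be built in PTIME. The lower bound holds much more generally. Every unsafe Boolean combination of constant-free conjunctive queries, of any arity, needs d-Ds of size $N^{\Omega((\log N)^{1/3})}$ on some databases with at most $N$ facts. We prove this by a reduction from the permanent, together with the recent arithmetic circuit lower bound for the permanent. Whether all safe UCQs have d-Ds of polynomial size is left open.
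\end{abstract}

\section{Introduction}
\label{sec:introduction}

A tuple-independent database attaches a probability to each fact of a relational database, and each fact is present with that probability, independently of the others. For a fixed Boolean query $Q$, the problem $\pqe(Q)$ is to compute the probability that $Q$ holds. Dalvi and Suciu~\cite{dalvi} classified the unions of conjunctive queries (UCQs) for this problem. Their \emph{extensional} algorithm, which recurses on the query, solves $\pqe(Q)$ in PTIME when $Q$ is \emph{safe}. For the other UCQs the problem is \#P-hard.

The \emph{intensional} approach works on the lineage of the query, which it rewrites as a circuit whose probability is easy to compute. Among the usual target formalisms, the most general is that of deterministic decomposable circuits (d-Ds). These can be exponentially smaller than d-DNNFs, in which only variables may be negated~\cite{arenas}. One would like to know exactly which queries have d-Ds of polynomial size. The question has two sides.

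The first side is whether safety is sufficient. Dalvi, Jha, and Suciu~\cite{dalvi,jha} conjectured that it is not, and their candidates were the $\HH$-queries. These do defeat several weaker formalisms~\cite{beame,bova}. However, Monet and Olteanu~\cite{mo} compiled all safe monotone $\HH$-queries with parameter $k\le 6$ to d-Ds. Monet~\cite{monet} then compiled, for every $k$, all $\HH$-queries of Euler characteristic zero. The non-cancelling intersections conjecture~\cite{nci} was proposed as a way to extend this to all safe UCQs, but Wilhelm~\cite{wilhelm} refuted it.

The second side is whether safety is necessary. For UCQs this follows from~\cite{dalvi} under a complexity assumption. Without assumptions, Mengel and Vinall-Smeeth~\cite{mengel} proved d-DNNF lower bounds for the unsafe conjunctive queries without self-joins. For d-Ds, van Bremen and Pote~\cite{vbp} derived a superpolynomial lower bound from the recent lower bound for the permanent~\cite{vnp}. Their hard functions are DNFs of unbounded width, so they are not the lineages of a fixed UCQ.

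We contribute to both sides. First, we consider \emph{combined $\HH$-queries}, that is, arbitrary Boolean combinations of $\HH$-queries over disjoint signatures. We compile all the safe ones to d-Ds in PTIME (Theorem~\ref{thm:main}). The constructions of~\cite{mo,monet} distinguish databases only by which of the underlying conjunctive queries hold, and this is not enough for two signatures (Example~\ref{ex:chsh}). Our circuits also use the order in which the matches of these queries appear.

Second, we show that no unsafe Boolean combination of constant-free conjunctive queries has d-Ds of polynomial size (Theorem~\ref{thm:lower}). There is no restriction on arity or self-joins, and the bound even holds for arithmetic circuits that compute the probability. The proof is a self-contained reduction from the permanent, to which we apply~\cite{vnp}. It does not use the hardness proof of~\cite{dalvi}. Together, the two results say that a combined $\HH$-query has small d-Ds exactly when it is safe. In particular, they give the converse of the theorem of~\cite{monet}.

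Some ingredients are borrowed. The alternating sum along a path in Lemma~\ref{lem:slots} is from~\cite{monet}. Using spare room to turn a signed decomposition into a true one is the idea behind absorbers in design theory~\cite{keevash}. Placing long gadgets on the edges of a bipartite graph, and using the irreducibility of their polynomials, goes back to~\cite{dalvi}. The use of the permanent bound against d-Ds is from~\cite{vbp}.

\paragraph*{Paper structure}
Section~\ref{sec:preliminaries} fixes notation and defines safety. Section~\ref{sec:hk} introduces the combined $\HH$-queries and states our results. We prove the upper bound in Section~\ref{sec:balanced} and the lower bound in Section~\ref{sec:unsafe}.

\section{Preliminaries}
\label{sec:preliminaries}

Conjunctive queries (CQs) are Boolean, have at least one atom, and use neither constants nor equality. A \emph{query} is a Boolean combination of CQs. The query is always fixed, and constants in our bounds may depend on it.

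\begin{definition}
The \emph{lineage} $\lin(Q,D)$ of a query $Q$ on a database $D$ is the Boolean function, with one variable per fact of $D$, that tells which subsets of $D$ satisfy $Q$. We write $F(Q,D)$ for the multilinear polynomial that agrees with it on Boolean inputs.
\end{definition}

Thus $\pqe(Q)$ asks for the value of $F(Q,D)$ at the probabilities of the facts.

\begin{definition}
A \emph{d-D} is a circuit with $\land$-, $\lor$-, and $\lnot$-gates in which the inputs of each $\land$-gate use pairwise disjoint sets of variables, and the inputs of each $\lor$-gate are mutually exclusive. Its size is its number of gates and wires.
\end{definition}

An \emph{event} specifies, for each database $D$, a set of subsets of $D$. It is \emph{compilable} if a d-D for this set can be computed from $D$ in PTIME. Compilable events are closed under disjoint union, written $\sqcup$, and under conjunction of events that depend on disjoint signatures. They are also closed under \emph{subset difference}: if $Y\subseteq X$, then $X\setminus Y=\lnot(\lnot X\sqcup Y)$.

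Let $L(F)$ be the least number of gates of an arithmetic circuit over $\QQ$, with binary sums and products, that computes the polynomial $F$. Replacing $\land$, $\lor$, $\lnot$ by $\times$, $+$, $1-x$ shows that a d-D of size $s$ for $\lin(Q,D)$ gives $L(F(Q,D))=O(s)$. We use the following bound on the $n\times n$ permanent as a black box.

\begin{theorem}[{\cite[Theorem 1.1]{vnp}, as stated in~\cite{vbp}}]
\label{thm:perm}
There is $c_0>0$ such that $L(\per_n)>n^{c_0(\log n)^{1/3}}$ for all large enough $n$.
\end{theorem}

We now recall the safety test of~\cite{dalvi}, in a form that allows negation. A CQ is \emph{ranked} if its variables can be linearly ordered so that the arguments of every atom are strictly increasing. Ranked databases are defined likewise, and a query is ranked if all its CQs are.

Every query has a \emph{ranked translation}, obtained as follows. Order the domain, and replace each fact $R(\bar a)$ by $R^\tau(\bar b)$, where $\tau$ is the order type of $\bar a$ and $\bar b$ lists the distinct entries of $\bar a$ in increasing order. Replace each CQ by the disjunction, over all total preorders of its variables, of the CQ obtained by identifying equivalent variables and rewriting atoms in the same way. This preserves the lineage, and every ranked database over the new symbols arises from a database over the old ones.

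A CQ is \emph{connected} if its atoms are connected through shared variables. A \emph{disjunctive query} is a possibly empty disjunction of connected CQs. We always take it minimized: each disjunct is a core, and no disjunct implies another. Write $[Q]$ for the indicator function of $Q$. It is a multilinear polynomial in the functions $[\lnot q]$, where $q$ ranges over the connected components of the CQs of $Q$. Grouping equivalent monomials, a ranked query therefore has an \emph{expansion}
\begin{equation}
\label{eq:expansion}
[Q]=\sum_d c_d\,[\lnot d]
\end{equation}
over pairwise inequivalent ranked disjunctive queries $d$. It is unique:

\begin{lemma}
\label{lem:independent}
For pairwise inequivalent ranked disjunctive queries $d$, the functions $[\lnot d]$ on ranked databases are linearly independent.
\end{lemma}

\begin{proof}
As disjuncts are connected, $[\lnot d]$ is multiplicative on unions of databases with disjoint domains. It is $1$ on the empty database. If $d$ does not imply $d'$, then the canonical database of some disjunct of $d$, which is ranked, satisfies $d$ but not $d'$. So these functions are distinct characters of a monoid, and Dedekind's lemma applies.\qed
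\end{proof}

The \emph{parts} of $d$ are obtained by grouping its disjuncts according to the transitive closure of sharing a relation symbol. A \emph{separator} of $d$ is a choice of a position $\pi(R)$ for each symbol $R$ of $d$, such that every disjunct has a variable that occurs at the chosen position of all its atoms. Deleting the chosen positions gives a ranked UCQ $d[\pi]$ of smaller arity, possibly with nullary atoms.

\begin{definition}
\label{def:safe}
A ranked query is \emph{safe} if, whenever $c_d\ne0$ in~\eqref{eq:expansion}, every part $d'$ of $d$ is a nullary atom or has a separator $\pi$ such that $d'[\pi]$ is safe. A query that is not ranked is safe if its ranked translation is.
\end{definition}

For UCQs this is the test of~\cite{dalvi}, where the coefficients $c_d$ appear as M\"obius values. Safe queries have PTIME algorithms and arithmetic circuits of polynomial size. Indeed, $F(\lnot d,D)$ is a product over the parts $d'$ of $d$, and $F(\lnot d',D)$ is a product over the values found at the separator positions. Note also that every ranked query of arity at most one is safe.

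\section{The Combined $\HH$-queries}
\label{sec:hk}

For $k\ge1$, a \emph{chain} of length $k$ consists of the following CQs:
\begin{itemize}
\item $h_{k0}=\exists x\exists y\ R(x)\land S_1(x,y)$;
\item $h_{ki}=\exists x\exists y\ S_i(x,y)\land S_{i+1}(x,y)$ for $1\le i<k$;
\item $h_{kk}=\exists x\exists y\ S_k(x,y)\land T(y)$.
\end{itemize}
An \emph{$\HH$-query} is obtained from a Boolean function $\phi$ on variables $\{0,\dots,k\}$ by substituting $h_{ki}$ for each variable $i$. We identify a valuation with its set of true variables. The starting point of~\cite{mo} was the following.

\begin{proposition}[\cite{beame,fink}; see {\cite[Proposition 3.7]{monet}}]
\label{prp:degenerate}
If $\phi$ is \emph{degenerate}, that is, does not depend on one of its variables, then its $\HH$-query is compilable.
\end{proposition}

Monet~\cite{monet} deduced that the $\HH$-query of $\phi$ is compilable whenever the \emph{Euler characteristic} $\sum_\nu(-1)^{|\nu|}\phi(\nu)$ is zero. He did so by building $\phi$ from degenerate functions with negations and disjoint unions. We allow several chains.

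\begin{definition}
Take $r\ge1$ chains, of any lengths, over pairwise disjoint signatures. Let $\phi$ be a Boolean function on $V_1\sqcup\dots\sqcup V_r$, where the \emph{block} $V_s$ has one variable for each CQ of chain $s$. Substituting the CQs for the variables gives the \emph{combined $\HH$-query} $Q^\phi$. We call $\phi$ \emph{balanced} if, for every $s$ and every valuation of the other blocks, the resulting function on $V_s$ has Euler characteristic zero.
\end{definition}

\begin{example}
\label{ex:chsh}
Take two chains of length $1$, with blocks $\{a_0,a_1\}$ and $\{b_0,b_1\}$. Let $\phi$ say that $b_0=a_0$ if $a_0=a_1$, and that $b_1=a_0$ otherwise. (This is the CHSH expression of quantum theory, written as a Boolean function.) Fixing either block leaves a single literal, so $\phi$ is balanced.

One cannot build $\phi$ by negations and disjoint unions from conjunctions of two degenerate functions, one per block. Everything built in this way is balanced. Now join two satisfying valuations of $\phi$ when they agree on a block. This gives one cycle of length $8$, and a balanced subset that contains a valuation must contain both of its neighbours. So $\phi$ has no nonempty proper balanced subset. The same holds for $\lnot\phi$, which arises from $\phi$ by negating $b_0$ and $b_1$. As neither is one of the initial conjunctions, neither can be produced first.
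\end{example}

\begin{lemma}
\label{lem:balancedsafe}
The query $Q^\phi$ is safe if and only if $\phi$ is balanced.
\end{lemma}

\begin{proof}
The query is ranked. Write $\phi=\sum_S c_S\prod_{v\in S}(1-v)$, and let $d_S$ be the disjunction of the CQs indexed by $S$. The $d_S$ are minimized and pairwise inequivalent, so this is the expansion of $Q^\phi$. The alternating sum over block $s$ annihilates the monomials with $S\not\supseteq V_s$ and sends the others to distinct monomials. Hence $\phi$ is balanced if and only if no $S$ with $c_S\neq0$ contains a block.

The parts of $d_S$ are intervals of chains. A proper interval has a separator, which leaves a query of arity at most one. A full chain has none: $h_{k0}$ forces $\pi(S_1)=1$, the middle CQs force $\pi(S_i)=\pi(S_{i+1})$, and $h_{kk}$ forces $\pi(S_k)=2$.\qed
\end{proof}

Our results are the following.

\begin{theorem}
\label{thm:main}
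For a combined $\HH$-query $Q^\phi$, the following are equivalent:
\begin{enumerate}
\item $\phi$ is balanced, that is, $Q^\phi$ is safe;
\item a d-D for $\lin(Q^\phi,D)$ can be computed from $D$ in PTIME;
\item $\lin(Q^\phi,D)$ has d-Ds of size polynomial in $|D|$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $Q$ be an unsafe Boolean combination of constant-free CQs. There is $c>0$ such that, for all large enough $N$, there is a database $D$ with at most $N$ facts for which every d-D for $\lin(Q,D)$, and every arithmetic circuit over $\QQ$ for $F(Q,D)$, has size at least $N^{c(\log N)^{1/3}}$.
\end{theorem}

In Theorem~\ref{thm:main}, the second item clearly implies the third, and the third implies the first by Theorem~\ref{thm:lower}. The next section proves the remaining implication.

\section{Balanced Boolean Functions}
\label{sec:balanced}

The obstacle in Example~\ref{ex:chsh} is a lack of room: each block has only four valuations. We first show that the obstacle disappears when a block has infinitely many valuations of each parity. We then show that the database can supply any fixed number of additional ones.

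\begin{definition}
A finite set $T\subseteq\ZZ^r$ is \emph{balanced} if, on each line parallel to an axis, it has as many points with an even coordinate along that axis as with an odd one. A \emph{box} is a set $\{x_1,y_1\}\times\dots\times\{x_r,y_r\}$ with every $x_s+y_s$ odd. Let $\DD_r$ be the closure of the boxes and $\emptyset$ under disjoint union and subset difference.
\end{definition}

\begin{lemma}
\label{lem:boxes}
Every balanced subset of $\ZZ^r$ belongs to $\DD_r$.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial, as the single point is a box. Assume the claim for $r$. Call a finite set $T\subseteq\ZZ\times\ZZ^r$ a \emph{table} if each of its rows $T_x=\{p\mid(x,p)\in T\}$ is in $\DD_r$. Let $\Gamma$ be the free abelian group with a generator $\langle X\rangle$ for each nonempty $X\in\DD_r$, and put $\langle\emptyset\rangle=0$. The \emph{weight} of a table is $w(T)=\sum_x(-1)^x\langle T_x\rangle$. Every element of $\Gamma$ is a weight.

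We claim that whether a table is in $\DD_{r+1}$ depends only on its weight. If $X\in\DD_r$ and $x+y$ is odd, then $\{x,y\}\times X\in\DD_{r+1}$. So filling two empty rows of opposite parity with the same $X$, or undoing this, does not affect membership. Two such operations, through an empty auxiliary row, move the content of a row to any empty row of the same parity. Given two tables of equal weight, we can thus cancel equal rows of opposite parity in each, and then move the remaining rows to the same fresh places. This proves the claim.

Let $\Gamma_0$ be the set of weights of tables in $\DD_{r+1}$. It is a subgroup. Indeed, for $u,u'\in\Gamma_0$, take tables $T'$ and $T''$ of weights $u'$ and $u-u'$ that use disjoint sets of rows. Both $T'\sqcup T''$ and $T'$ are in $\DD_{r+1}$, hence so is $T''$. Moreover, for disjoint $X,Y\in\DD_r$, the table $(\{0,1\}\times X)\sqcup(\{0,3\}\times Y)$ shows that
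\begin{equation}
\label{eq:additive}
\langle X\sqcup Y\rangle\equiv\langle X\rangle+\langle Y\rangle\pmod{\Gamma_0}.
\end{equation}

By~\eqref{eq:additive}, every generator is congruent to an integer combination of boxes. We can further restrict to \emph{unit} boxes $\prod_s\{x_s,x_s+1\}$, by applying in one coordinate at a time the identity
\[
\{x,y\}\sqcup\{x+1,x+2\}\sqcup\dots\sqcup\{y-2,y-1\}=\{x,x+1\}\sqcup\dots\sqcup\{y-1,y\}
\]
for $x<y$ of opposite parity. All these rewritings are also valid when each $\langle X\rangle$ is read as the indicator function of $X$.

Now let $T\subseteq\ZZ^{r+1}$ be balanced. Its rows are balanced, so it is a table by induction. Rewrite $w(T)$ as a combination of unit boxes. Read as a function on $\ZZ^r$, this combination is zero, because $T$ is balanced along the first axis. The indicator functions of unit boxes are linearly independent, as their lexicographically least points differ. So the combination is zero in $\Gamma$. Hence $w(T)\in\Gamma_0$ and $T\in\DD_{r+1}$.\qed
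\end{proof}

We now create room in a single chain. For $\nu\subseteq\{0,\dots,k\}$, let $\tau_\nu$ be the event that $h_{ki}$ holds exactly for the $i\in\nu$. Put $\nu^*=\{0,1\}$.

\begin{lemma}
\label{lem:slots}
For all $k,M\ge1$ there are pairwise disjoint events, called \emph{slots}, each labelled even or odd, with the following properties.
\begin{enumerate}
\item There is a slot $Z_\nu$ of the parity of $|\nu|$ for each valuation $\nu$, and there are $M$ \emph{spare} slots of each parity.
\item We have $\tau_\nu=Z_\nu$ for $\nu\ne\nu^*$, and $\tau_{\nu^*}=Z_{\nu^*}\sqcup Y$, where $Y$ is the union of the spare slots.
\item The union of any even slot and any odd slot is compilable.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a pair $(a,b)$ of elements of the database a \emph{cell}, and order the cells. A \emph{place} is a triple $(a,b,i)$ with $i\in\{0,1\}$. Order the places by cell and then by $i$. A subset of the database defines a word over $\{0,1\}$: go through the places, and write $i$ at $(a,b,i)$ if $h_{ki}$ has a match at $(a,b)$. Let $B_m$ be the event that no $h_{ki}$ with $i\ge2$ holds, and that this word has exactly $m$ maximal runs of equal letters and does not end in $1$. These events are disjoint. We have $B_0=\tau_\emptyset$, and $B_m\subseteq\tau_{\nu^*}$ for $m\ge2$.

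We show that $B_m\sqcup B_{m+1}$ is compilable for each fixed $m$. Let $c_j$ be $0$ for odd $j$ and $1$ for even $j$. The words concerned are those of $c_{m+1}^*c_m^+\cdots c_1^+$. Split the event according to the places where the last $m$ runs start, which gives polynomially many disjoint cases. In each case we require matches at these $m$ places. In each interval that they delimit, we forbid one letter and \emph{do not constrain the other}. Branch further on the constantly many facts $R(a)$, $S_i(a,b)$, $T(b)$ of the cells of the $m$ places.

What remains is a conjunction of clauses, each forbidding one match. In every remaining cell $(a,b)$, some $h_{ki}$ with $i\in\{0,1\}$ contributes no clause. Give the clauses of index less than $i$ to row $a$, and those of index greater than $i$ to column $b$. Distinct rows and columns then use disjoint sets of facts. After branching on $R(a)$, row $a$ is a conjunction of constant-size functions on disjoint variables. The same holds for column $b$ and $T(b)$. This yields a d-D in PTIME.

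Take $B_3,\dots,B_{2M+2}$ as spare slots, with the parities of their indices, and define the $Z_\nu$ by the second item. The event $Y$ is compilable, as a disjoint union of consecutive pairs. Join two slots of opposite parity if their union is compilable. The resulting graph is connected:
\begin{itemize}
\item If $\nu$ and $\nu'$ differ in one variable, then $Z_\nu$ and $Z_{\nu'}$ are joined. Use Proposition~\ref{prp:degenerate}, and subtract $Y$ if one of the two valuations is $\nu^*$.
\item Consecutive spare slots are joined.
\item $Z_\emptyset$ is joined to $B_3$, as $B_0\sqcup B_3=((B_0\sqcup B_1)\sqcup(B_2\sqcup B_3))\setminus(B_1\sqcup B_2)$.
\end{itemize}
An even and an odd slot are thus the ends of a simple path with an odd number of edges. View each edge as the union of its two slots. Taking the union of the first, third, \dots\ edges and subtracting the union of the others leaves the union of the two ends.\qed
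\end{proof}

\begin{proposition}
\label{prp:upper}
If $\phi$ is balanced, then $Q^\phi$ is compilable.
\end{proposition}

\begin{proof}
In each block, encode the valuations $\nu$ by distinct integers of the parity of $|\nu|$. For $I\subseteq\{1,\dots,r\}$, fix the blocks in $I$ to $\nu^*$, and let $T_I\subseteq\ZZ^{r-|I|}$ encode the satisfying valuations of the resulting function. This set is balanced. By Lemma~\ref{lem:boxes}, it has a finite expression from boxes by disjoint unions and subset differences. These expressions depend only on $\phi$.

Apply Lemma~\ref{lem:slots} to each chain. Associate the code of $\nu$ with $Z_\nu$. Take $M$ large enough to associate every other integer in the expressions with its own spare slot of the same parity. Map a point to the conjunction of the slots of its coordinates, and a set $X$ of points to the union $\widehat X$ of these conjunctions. Distinct points give disjoint events, so this map preserves disjoint unions and subset differences. It sends a box to a conjunction of compilable events over disjoint signatures. Hence every $\widehat{T_I}$ is compilable.

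Let $Y_s$ be the union of the spare slots of chain $s$. Splitting according to the set $I$ of chains that fall in a spare slot gives
\[
Q^\phi=\bigsqcup_{I}\Bigl(\widehat{T_I}\land\bigwedge_{s\in I}Y_s\Bigr),
\]
which is compilable.\qed
\end{proof}

\section{Unsafe Queries}
\label{sec:unsafe}

We now prove Theorem~\ref{thm:lower}. Call a ranked query $Q$ \emph{hard} if there is a constant $c$ such that, for every $n\ge3$, some ranked database $D$ satisfies
\[
|D|\le cn^2\qquad\text{and}\qquad L(\per_n)\le cn^2\,L(F(Q,D)).
\]
A query is hard if and only if its negation is. The reduction is the following statement, which does not depend on Theorem~\ref{thm:perm}.

\begin{proposition}
\label{prp:hard}
Every unsafe ranked query is hard.
\end{proposition}

Theorem~\ref{thm:lower} follows by passing to the ranked translation if necessary, taking $n=\lfloor\sqrt{N/c}\rfloor$, and applying Theorem~\ref{thm:perm}.

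\subsection{Reducing to a Query without a Separator}

Call a ranked disjunctive query \emph{stuck} if it has exactly one part, is not a nullary atom, and has no separator.

\begin{lemma}
\label{lem:reduce}
If all stuck queries are hard, then so are all unsafe ranked queries.
\end{lemma}

\begin{proof}
We use induction on the maximal arity. Let $Q$ be unsafe. Some $d$ with $c_d\neq0$ has a part $d'$ that is stuck, or that has a separator $\pi$ with $d'[\pi]$ unsafe. In the second case $d'[\pi]$ is hard by induction. We pass hardness up in three steps.

\emph{From $d'[\pi]$ to $d'$.} Take a ranked database over the symbols of $d'[\pi]$. In every fact, insert one new element $a$ at the separator position. Rename each entry $b$ to $b^-$ if it is to the left of $a$, and to $b^+$ if it is to the right. The result is ranked, with all $b^-$ below $a$ and all $b^+$ above. As $d'$ is ranked, each non-separator variable of a disjunct occurs only to the left of the separator, or only to its right. So matches correspond, and the two lineages are equal.

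\emph{From $d'$ to $d$.} The two queries agree on databases over the symbols of $d'$.

\emph{From $d$ to $Q$.} By Lemma~\ref{lem:independent}, there are fixed ranked databases $D_1,\dots,D_p$ and rationals $\lambda_1,\dots,\lambda_p$ with the following property: for $d''$ in the expansion of $Q$, the sum $\sum_j\lambda_j[\lnot d''](D_j)$ is $1/c_d$ if $d''=d$, and $0$ otherwise. If the domain of $D$ is disjoint from theirs, multiplicativity gives
\begin{equation}
\label{eq:isolate}
F(\lnot d,D)=\sum_j\lambda_j\,F(Q,D\cup D_j)\big|_{D_j=1},
\end{equation}
where the variables of $D_j$ are set to $1$. So $L(F(\lnot d,D))=O(L(F(Q,D\cup D_j)))$ for some $j$.\qed
\end{proof}

Identity~\eqref{eq:isolate} also reduces $\pqe(d)$ to $\pqe(Q)$. The disjunction of a full chain is \#P-hard~\cite{dalvi}, so $\pqe(Q^\phi)$ is \#P-hard whenever $\phi$ is not balanced. For one chain, this was conjectured in~\cite{monet}.

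\subsection{Building the Database}

From now on $d$ is stuck, and $\delta$ is the largest number of atoms in a disjunct.

We need some vocabulary on a monotone Boolean function $\Psi\not\equiv1$. Its \emph{terms} are its minimal satisfying sets. Its \emph{components} are those of the graph that joins two variables when they lie in a common term. For a component $K$, let $U_K$ be the multilinear polynomial expressing that no term inside $K$ is satisfied. The polynomial of $\lnot\Psi$ is $\prod_KU_K$. The next fact is standard.

\begin{lemma}
\label{lem:irreducible}
If $K$ contains a term, then $U_K$ involves all the variables of $K$ and is irreducible over $\CC$.
\end{lemma}

\begin{proof}
A monotone function depends on every variable of each of its terms. Suppose $U_K=U'U''$. By multilinearity, the factors have disjoint variables. Scale them to be $1$ at the origin. Each is then obtained from $U_K$ by setting the variables of the other to $0$. A term makes one factor vanish, so by minimality it lies within the variables of that factor. As $K$ is connected, one factor is constant.\qed
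\end{proof}

A term of a lineage of $d$ is a homomorphic image of a disjunct. So it has at most $\delta$ facts, and they are connected through shared elements. Conversely, as $d$ is minimized, every isomorphic copy of the canonical database of a disjunct is a term.

\begin{lemma}
\label{lem:path}
For every $\ell\ge2$ there are a ranked database $P$, facts $\alpha,\omega\in P$, and a \emph{level} in $\{1,\dots,\ell\}$ for each fact, such that:
\begin{enumerate}
\item $\alpha$ and $\omega$ are in the same component of $\lin(d,P)$;
\item the levels of two facts that share an element differ by at most one;
\item facts that share an element with $\alpha$ have level $1$, and those that share one with $\omega$ have level $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{step} is a disjunct with an entry atom $g$ and an exit atom $g'$. It leads from the symbol of $g$ to that of $g'$. A position of $g$ \emph{survives} the step if its variable occurs in $g'$, and it is then sent to the position of that variable in $g'$. Steps compose into walks. A position of a symbol is \emph{persistent} if it survives every walk from that symbol.

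A step sends persistent positions to persistent positions, and the reverse step inverts this map. The map is increasing because $d$ is ranked. Since $d$ has one part, if some symbol had a persistent position then all would, and the least ones would form a separator. So no position is persistent. Removing the surviving positions one at a time, we find from every symbol a walk that no position survives.

Concatenate $\ell$ such walks. Take a fresh copy of the canonical database of the disjunct of each step. Glue the exit fact of each step to the entry fact of the next, argument by argument, and call the result $P$. Atoms have no repeated variable, so every copy embeds in $P$. The orders of consecutive copies agree on the glued fact, so they can be merged, and $P$ is ranked.

Let $\alpha=\alpha_0$ be the first entry fact, let $\alpha_s$ be the last exit fact of walk $s$, and let $\omega=\alpha_\ell$. The copies are terms, and consecutive ones share a fact, which gives the first item. An element that lies in two copies lies in all the glued facts between them. Hence $\alpha_{s-1}$ and $\alpha_s$ share no element. Let the level of a fact be the least $s$ such that it lies in a copy from walk $s$. An element of two facts of levels $s<s'$ then lies in $\alpha_s,\dots,\alpha_{s'-1}$, and the other two items follow.\qed
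\end{proof}

Fix such a $P$ with $\ell=5\delta$, and let $n\ge3$. Take a copy $P_e$ of $P$ for each $e=(i,j)\in\{1,\dots,n\}^2$, and write $p_e$ for the copy of a fact $p$. We call $i$ the row and $j$ the column of $P_e$. Within each row, identify the copies of each element of $\alpha$. Within each column, do the same for $\omega$. This gives a database $G$ with $O(n^2)$ facts. It maps homomorphically to $P$, so it is ranked and its facts inherit levels. Permutations of the rows and of the columns are automorphisms of $G$.

A fact of $G$ is \emph{left-shared} if all its elements come from $\alpha$, and \emph{right-shared} if they all come from $\omega$. Every other fact is \emph{private}, meaning that it belongs to a single copy.

A term of $\lin(d,G)$ is \emph{crossing} if it is contained in no copy. Being connected, such a term contains an element that comes from $\alpha$ or from $\omega$. We call it left-crossing or right-crossing accordingly. Levels within a term differ by less than $\delta$. So a left-crossing term has levels at most $\delta$, lies in one row, and contains private facts of at least two copies. Symmetrically, a right-crossing term has levels above $4\delta$ and lies in one column.

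Let $A\subseteq P$ consist of the facts $p$ such that $p_e$ is left-shared or lies in a left-crossing term. By symmetry this does not depend on $e$. Define $B$ in the same way on the right. Then $\alpha\in A$ and $\omega\in B$. Call a fact \emph{central} if its level is in $\{2\delta+1,\dots,3\delta\}$. A term that contains a central fact avoids all copies of $A$ and $B$. It therefore consists of private facts of one copy.

We now choose one central fact to act as a switch. For a partial assignment $\rho$ of the central facts of $P$, let $\Psi_\rho$ be $\lin(d,P)$ restricted by $\rho$. Call $\rho$ \emph{linking} if $\Psi_\rho\not\equiv1$ and some component of $\Psi_\rho$ meets both $A$ and $B$. The empty assignment is linking, by Lemma~\ref{lem:path}. An assignment of all central facts is not, since no term has both a level at most $2\delta$ and a level above $3\delta$.

Fix a maximal linking $\rho$, a central fact $t$ that it leaves unassigned, and facts $a\in A$ and $b\in B$ in one component of $\Psi_\rho$. Let $\rho_0$ and $\rho_1$ extend $\rho$ by $t=0$ and by $t=1$. Clearly $\Psi_{\rho_0}\not\equiv1$. Also $\Psi_{\rho_1}\not\equiv1$, as otherwise $\{t\}$ would be the only term of $\Psi_\rho$ containing $t$, and $\rho_0$ would be linking. By maximality,
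\begin{equation}
\label{eq:separated}
\text{no component of $\Psi_{\rho_0}$ or of $\Psi_{\rho_1}$ meets both $A$ and $B$.}
\end{equation}

\begin{lemma}
\label{lem:terms}
Restrict $\lin(d,G)$ by applying one of $\rho,\rho_0,\rho_1$ in each copy. The terms of the result are the crossing terms, together with the terms of the corresponding function $\Psi_\rho$, $\Psi_{\rho_0}$, or $\Psi_{\rho_1}$ in each copy.
\end{lemma}

\begin{proof}
The result is the disjunction of these sets, and they are nonempty. Suppose that one of them, $X$, is a proper subset of another, $X'$. As $X'$ is contained in a term of $\lin(d,G)$, the set $X$ is not such a term. So $X$ is what remains of a term with a central fact. It consists of private facts of one copy, outside $A$ and $B$. Then $X'$ is not crossing, and $X$ and $X'$ are terms of the same function in that copy, a contradiction.\qed
\end{proof}

\subsection{Extracting the Permanent}

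Let $\Phi$ be $\lin(d,G)$ with $\rho$ applied in every copy. Its variables are the switches $t_e$ and some other facts, which we denote by $z$. For a set $E$ of pairs $(i,j)$, let $\Phi_E$ be $\Phi$ with $t_e=1$ for $e\in E$ and $t_e=0$ otherwise. Let $F_E(z)$ be the polynomial of $\lnot\Phi_E$. The polynomial of $\lnot\Phi$ is
\begin{equation}
\label{eq:sum}
F(z,t)=\sum_EF_E(z)\prod_{e\in E}t_e\prod_{e\notin E}(1-t_e).
\end{equation}
It is obtained from $F(\lnot d,G)$ by substituting constants. We will choose $z$ so that only the sets $E$ that meet every row and every column contribute.

In $\Phi_E$, define the \emph{left side} of row $i$ as follows: in each copy of that row, take the components of $\Psi_{\rho_0}$ or $\Psi_{\rho_1}$ (whichever applies) that meet $A$, and form their union. Define the \emph{right side} of a column likewise, using $B$. By~\eqref{eq:separated} and Lemma~\ref{lem:terms}, the sides are pairwise disjoint, and each is a union of components of $\Phi_E$. Every other component consists of private facts of a single copy. In particular:
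\begin{itemize}
\item[(i)] no component of $\Phi_E$ contains both $a_e$ and $b_e$;
\item[(ii)] no component of $\Phi_E$ contains private facts of two copies that differ in both row and column.
\end{itemize}

Let $K_i$ be the component of $a_{(i,1)}$ in $\Phi_\emptyset$. It contains $a_{(i,j)}$ for every $j$. This is clear if $a_{(i,1)}$ is left-shared. Otherwise, a crossing term joins $a_{(i,1)}$ to a private fact in some column $j'\neq1$. Then $K_i$ is invariant under the column permutations that fix $1$ and under those that fix $j'$. As $n\ge3$, these generate all column permutations.

Moreover, $K_i$ contains a term, because $a$ lies in a term of $\Psi_\rho$ and that term avoids $t$. So $U_i=U_{K_i}$ is irreducible and involves every $a_{(i,j)}$. Define $K'_j$ and $V_j=U_{K'_j}$ in the same way from the facts $b_{(i,j)}$ of column $j$. These $2n$ polynomials have disjoint variables. If $E$ misses row $i$, then $K_i$ is also a component of $\Phi_E$, with the same terms, so $U_i$ divides $F_E$. The same holds for columns. We can therefore write, for $e=(i,j)$,
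\[
F_\emptyset=H\prod_{i'}U_{i'}\prod_{j'}V_{j'},\qquad
F_{\{e\}}=H_e\prod_{i'\ne i}U_{i'}\prod_{j'\ne j}V_{j'}.
\]

\begin{lemma}
\label{lem:matching}
If $E$ is a perfect matching of rows to columns, then $H^{n-1}F_E=\prod_{e\in E}H_e$.
\end{lemma}

\begin{proof}
Let $C_e$ be the union of the components of $\Phi_\emptyset$ that meet a term of $\Phi$ containing $t_e$. No term contains two switches, so setting $t_e$ to $1$ only changes the factor of $F_\emptyset$ on the variables $C_e$. Each component in $C_e$ has a private fact of copy $e$. By (ii), the sets $C_e$ for $e\in E$ are disjoint. Hence $F_E/F_\emptyset=\prod_{e\in E}(F_{\{e\}}/F_\emptyset)$. Substituting $F_{\{e\}}/F_\emptyset=H_e/(HU_iV_j)$ gives the claim.\qed
\end{proof}

\begin{lemma}
\label{lem:point}
There is a rational point $z^*$ at which all the $U_i$ and $V_j$ vanish, while $H$ and all the $H_e$ are nonzero.
\end{lemma}

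\begin{proof}
Let $W$ be the set of complex common zeros of the $U_i$ and $V_j$. It is a product of irreducible hypersurfaces and an affine space, so it is irreducible. Each equation is linear in one of its own variables and can be solved for it over $\QQ$, so the rational points are Zariski dense in $W$. It thus suffices to show that neither $H$ nor any $H_e$ vanishes on all of $W$. This is clear for $H$, which is a nonzero polynomial in other variables.

Suppose that $H_e$ vanishes on $W$, where $e=(i,j)$. Then so does one of its factors $U_K$. Here $K$ is a component of $\Phi_{\{e\}}$ that is disjoint from the $K_{i'}$ with $i'\neq i$ and from the $K'_{j'}$ with $j'\neq j$. By (i) and the symmetry between rows and columns, we may assume that $a_e\notin K$.

Write $U_i=a_eU'+U''$, where $U'\neq0$ and $U''$ do not involve $a_e$. Any point with $V_j=0$ and $U'\neq0$ can be moved into $W$ by changing only $a_e$ and the variables of the other $K_{i'}$ and $K'_{j'}$. This does not change $U_K$. So $U'U_K$ vanishes wherever $V_j$ does. As $V_j$ is irreducible and shares no variable with $U'$, it divides $U_K$, and hence $F_{\{e\}}$.

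Since $V_j$ also divides $F_\emptyset$, it is an irreducible factor of $(1-t_e)F_\emptyset+t_eF_{\{e\}}$. This is the polynomial of the negated lineage with $\rho$ applied in copy $e$ and $\rho_0$ elsewhere. By Lemma~\ref{lem:terms} and the choice of $a$ and $b$, the facts $a_e$ and $b_e$ lie in one component of that restricted lineage. By Lemma~\ref{lem:irreducible}, the only irreducible factor that involves $b_e$ also involves $a_e$. But $V_j$ involves $b_e$ and not $a_e$, a contradiction.\qed
\end{proof}

We can now prove Proposition~\ref{prp:hard}. Substitute $z^*$ in~\eqref{eq:sum}. A set $E$ contributes only if it meets every row and every column. Such a set has at least $n$ elements, with equality exactly for the perfect matchings. By Lemma~\ref{lem:matching}, the homogeneous part of degree $n$ of $F(z^*,t)$ is
\[
H(z^*)^{1-n}\cdot\per_n\bigl((H_e(z^*)\,t_e)_e\bigr).
\]
By Lemma~\ref{lem:point}, the constants are nonzero rationals, so rescaling the inputs and the output gives $\per_n$. Extracting the homogeneous part of degree $n$ multiplies the size of a circuit by $O(n^2)$: compute the parts of degree at most $n$ at every gate. Hence $L(\per_n)=O(n^2L(F(d,G)))$. So $d$ is hard, and Lemma~\ref{lem:reduce} gives Proposition~\ref{prp:hard}. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:lower}.

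\section{Conclusion}
\label{sec:conclusion}

For all Boolean combinations of constant-free CQs, safety is necessary for d-Ds of polynomial size, and it is necessary and sufficient for arithmetic circuits of polynomial size. For combined $\HH$-queries it is also sufficient for d-Ds. We have not settled the conjecture of~\cite{dalvi,jha} for d-Ds, and we leave the following questions open:
\begin{itemize}
\item Does every safe UCQ, or even every safe query, have d-Ds of polynomial size? Lemma~\ref{lem:boxes} needs spare slots in each block, and we have constructed these only for chains.
\item Do unsafe queries need d-Ds of size $2^{N^{\Omega(1)}}$? By Proposition~\ref{prp:hard}, this would follow from a bound of the same form for the permanent.
\item The degree of the polynomial in Proposition~\ref{prp:upper} depends on $\phi$. Do all safe combined $\HH$-queries have d-Ds of linear size?
\end{itemize}

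\end{document}
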